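# Shared Randomness for Stochastic Rounding: How Fast Can Two Runs Resynchronize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training with stochastic rounding (SR) gives all copies of a model the same random seed, so that equal copies stay equal. We ask whether the seed can also make unequal copies equal again, and which use of it does so fastest. We consider SGD in dimension $d$ on losses whose Hessians are within $\varepsilon$, in operator norm, of sparse diagonally dominant matrices. With the usual shared dither, two runs need $\exp(\Theta(\varepsilon^2d))$ steps in the worst case to become bitwise identical. We construct a rule that rounds every coordinate with exactly the SR probabilities and needs only $\exp(O(\varepsilon^3d))$ steps, up to a logarithmic factor. We also prove that the exponent $\varepsilon^3d$ is optimal among all rounding rules with bounded error, including biased rules and rules that keep master weights.

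## 1 Introduction

SR allows a model to be trained without a high precision copy of its weights. In a distributed setting it creates a new problem, since two devices may round the same number differently. Ozkara, Yu and Park (2025) observed that the resulting drift harms training, and they prevent it by giving every device the same random state.

This works as long as the copies never differ. A corrupted weight, a nondeterministic reduction or a replay on other hardware can break that premise. In exact arithmetic, a contracting optimizer forgets such an accident geometrically fast. On a grid one may hope for more: the two runs should soon agree in every bit. We call this *healing*.

The SR probabilities fix the law of each rounded coordinate, but they leave open how the seed is turned into rounding decisions. We determine how much this freedom is worth. Our contributions are as follows.

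- We introduce *notched dithering*, which keeps the SR law of every coordinate and lowers the exponent of the healing time from $\varepsilon^2d$ to $\varepsilon^3d$. It needs no communication and stores nothing between steps.
- We prove a matching lower bound for every rule with bounded rounding error. In particular, for fixed $\varepsilon$, no use of a shared seed guarantees healing in subexponential time.

| Rule | Worst-case log healing time | Polynomial time up to |
|---|---|---|
| Shared dithering | $\Theta(\varepsilon^2d)$ | $\varepsilon\asymp(\log d/d)^{1/2}$ |
| Notched dithering | $\Theta(\varepsilon^3d)$ | $\varepsilon\asymp(\log d/d)^{1/3}$ |
| Any bounded rule | $\Omega(\varepsilon^3d)$ | no further |

*Table 1: Summary of results. The exponents are stated for $\varepsilon^3d\gg\log d$.*

**Outline.** Section 2 defines the problem and explains the two exponents informally. Section 3 gives the algorithm and Section 4 states the results. Proofs are in the appendices.

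### 1.1 Related works

**Stochastic rounding.** Convergence analyses such as Li et al. (2017) and Ozkara et al. (2025) concern a single run. The closest work is Kim and Park (2026), who study how long independently rounded gradient descent takes to hit a representable minimizer. For Gaussian least squares with $n$ samples they find the exponent $d^2/n$. On quadratics, the difference of two dithered runs follows their chain, apart from clipping, so the first row of Table 1 is essentially their phenomenon. Wang and Wang (2026) show that a common threshold minimizes every convex cost of the difference between two roundings of one weight. Our gain therefore has to come from dependence across coordinates.

**Reproducibility.** Ahn et al. (2022) bound the distance between perturbed runs. Srivastava et al. (2024) obtain exact replay by logging rounding decisions. Hopkins et al. (2024) relate replicable estimation to tilings of small surface area. In statistical physics, the failure of chains driven by common noise to merge is called damage spreading (Bernard et al., 2010).

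**Foams and parallel repetition.** Feige et al. (2007) linked these two subjects. Following Raz (2008), Kindler et al. (2008) round by correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007) from a density that vanishes on cell boundaries. We use their construction with a different density and add a correction that restores the SR marginals. Our lower bound uses the conditioning method of parallel repetition (Raz, 1998; Holenstein, 2007; Rao, 2008; Braverman and Garg, 2015). The idea that expansion strengthens repetition appears in Raz and Rosen (2012). The new ingredient is an inequality for a mixture of small and large displacements (Lemmas 3 and 4).

## 2 Motivation and Background

### 2.1 Rounding rules and healing time

We measure weights in units of the grid spacing, so they lie in $\mathbb Z^d$. For $a\in\mathbb R$, let $\{a\}$ be its fractional part, and let $Q_{SR}(a)$ be the random element of $\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$.

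A *rule* is a sequence of measurable maps $R_t:\mathbb R^d\to\mathbb Z^d$ determined by a random seed.

- It has *radius* $K\ge1$ if $\|R_t(y)-y\|_\infty\le K$ for all $y$.
- It is *exact* if, given the past, $R_t(y)_i$ has the law of $Q_{SR}(y_i)$ for every $y$ and $i$.
- It is *periodic* if $R_t(y+m)=R_t(y)+m$ for all $m\in\mathbb Z^d$.

Two runs share the rule and the mini-batch losses $f_t$:
$$x_{t+1}=R_t\big(x_t-\alpha\nabla f_t(x_t)\big),\qquad x'_{t+1}=R_t\big(x'_t-\alpha\nabla f_t(x'_t)\big).$$
The losses may be random and may depend on the past, but not on fresh rounding randomness. The *damage* is $z_t=x'_t-x_t$, and the *healing time* is $\tau=\min\{t:z_t=0\}$.

Within one step, we write $y$ and $y'=y+w$ for the two inputs to the rule, and $z,z^+$ for the damage before and after. The number of nonzero entries of $z$ is $\|z\|_0$.

### 2.2 Effect of dense coupling under dithering

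The usual implementation of SR is dithering (Schuchman, 1964): $R_t(y)=\lfloor y+U\rfloor$ with a fresh uniform $U\in[0,1)^d$. With $V=\{y+U\}$ we have
$$z^+=\lfloor V+w\rfloor. \tag{1}$$
Since $V$ is uniform, the coordinates $z_i^+$ are independent with laws $Q_{SR}(w_i)$.

**Example.** The replicas of Ozkara et al. receive one reduced gradient, so their updates differ only through the weight decay $\lambda$. Then $w=(1-\alpha\lambda)z$, and (1) gives $\mathbb E\|z_t\|_1=(1-\alpha\lambda)^t\|z_0\|_1$. Such damage heals quickly.

**Example (heuristic).** Suppose that each run computes its own gradient and that $k$ weights are off by one. A dense Hessian term of norm $\varepsilon$ spreads a perturbation of Euclidean length $\alpha\varepsilon\sqrt k$ over all coordinates. By (1), this damages about $\alpha\varepsilon\sqrt{kd}$ new weights, while about $\alpha k$ old ones recover. The damage settles at $k\approx\varepsilon^2d$, and healing takes about $e^k$ steps.

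Now let each run choose, from a shared list, a dither whose thresholds stay about $\delta$ away from its input. If both runs choose the same dither, small perturbations do little harm. They do so with probability roughly
$$\exp\big(-\delta k-\alpha^2\varepsilon^2k/\delta\big).$$
The first term comes from the $k$ large displacements and the second from the many small ones. The choice $\delta=\alpha\varepsilon$ gives an exponent of order $\varepsilon k\approx\varepsilon^3d$.

## 3 SR with Notched Dithering

Define
$$h(u)=\min\{1,\operatorname{dist}(u,\mathbb Z)/\delta\},\qquad Z=\int_0^1h^2=1-\tfrac43\delta.$$

**Algorithm 1: Notched dithering.** The inputs are the vector $y$, the step $t$, a width $\delta$ and a phase length $T_0$. All draws are fresh and shared by the runs.

1. If $t\bmod 2T_0<T_0$, draw $U$ uniformly from $[0,1)^d$.
2. Otherwise, toss a coin that shows heads with probability $Z$.
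   - On heads, scan independent uniform pairs $(U^{(j)},\xi^{(j)})\in[0,1)^d\times[0,1)$. Let $U$ be the first $U^{(j)}$ with $\xi^{(j)}<\prod_i h(y_i+U_i^{(j)})^2$.
   - On tails, draw independent $V_i$ with density $(1-h^2)/(1-Z)$ on $[0,1)$, and set $U=\{V-y\}$.
3. Return $\lfloor y+U\rfloor$.

In line 2, $\{y_i+U_i\}$ has density $h^2/Z$ on heads and $(1-h^2)/(1-Z)$ on tails. The mixture is uniform, so each $U_i$ is uniform. The rule is therefore exact, periodic and of radius 1. Any analysis that uses only the conditional mean and coordinatewise variances of the rounding error is unaffected. The Adam analysis of Ozkara et al. is of this kind.

The scan examines $Z^{-d}$ candidates on average. Our results count optimizer steps, and we make no claim that this sampler is efficient.

## 4 Theoretical Analysis

**Assumptions.** Fix $\alpha\in(0,1/2]$ and an integer $s\ge2$, and let $0<\varepsilon\le1/(8\sqrt s)$. Each loss has Hessian $\nabla^2f_t(x)=S_t(x)+E_t(x)$, with both terms symmetric and continuous, where:

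1. $S_t$ has at most $s$ nonzero entries per row, in positions that do not depend on $x$;
2. $1+\sum_{j\ne i}|(S_t)_{ij}|\le(S_t)_{ii}\le1/\alpha$;
3. $\|E_t(x)\|_2\le\varepsilon$.

Without rounding, the distance between two runs then shrinks by a factor $1-\alpha/2$ at every step. The constants $c,C>0$ below depend only on $\alpha$, $s$ and $K$.

### 4.1 Healing with notched dithering

**Theorem 1.** *Run Algorithm 1 with $\delta=\alpha\varepsilon$ and $T_0=\lceil\frac2\alpha\log(50d/\alpha^2)\rceil$. For all losses satisfying the assumptions and all initial points,*
$$\mathbb E\tau\le C\log(2d+\|z_0\|_2)\,\exp(C\varepsilon^3d).$$

For example, Gaussian least squares with $n\ge d$ samples has a Hessian within $8\sqrt{d/n}$ of the identity with probability at least $1-2e^{-d/2}$ (Davidson and Szarek, 2001). For large $d$, polynomially bounded damage therefore heals in $O(\log d)$ steps once $n\ge d^{5/3}$. At $n=d^{5/3}$, the independently rounded chain of Kim and Park needs $\exp(\Omega(d^{1/3}))$ steps.

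### 4.2 Lower bound for every rule

Let $d\ge6$ be even. The hard losses are $f_t(x)=\frac12x^\top H_tx-b_t^\top x$, where the $H_t$ are independent copies of
$$H=2I-\Theta+\tfrac\varepsilon3W. \tag{2}$$
The symmetric matrix $\Theta$ is supported on a uniformly random perfect matching, with an independent uniform $[-1,1]$ entry for each pair. Independently, $W$ is a GOE matrix, with off-diagonal variance $1/d$ and diagonal variance $2/d$, conditioned on $\|W\|_2\le3$. These losses satisfy the assumptions, and $\mathbb EH=2I$.

**Theorem 2.** *For every rule of radius $K$ there is a choice of the linear terms $b_t$ such that, for all $T\ge1$,*
$$\mathbb P(\tau\le T)\le Cd^2e^{-c\varepsilon\|z_0\|_0}+Cd\,Te^{-c\varepsilon^3d}.$$
*This holds even if the two runs use different maps, each depending on the seed and on the entire past of both runs. If the maps are periodic, the vectors $\alpha b_t$ can be taken independent and uniform on $[0,1)^d$, so that the losses are i.i.d.*

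The theorem covers nearest rounding and thresholds that are reused over time. It also covers master weights $m_t$ when gradients are evaluated at the rounded copy, because rounding $y+(m_t-x_t)$ to a neighboring grid point is a map of radius 2. Damage to $C\varepsilon^{-1}\log d$ weights is enough to make the first term small.

### 4.3 Comparison with dithering

For reference, we record the behavior of dithering in the same setting. Its lower bound follows the argument of Kim and Park.

**Proposition 1.** *Dithering satisfies $\mathbb E\tau\le C\log(2d+\|z_0\|_2)e^{C\varepsilon^2d}$. For the Hessians (2) and $\|z_0\|_0\ge\varepsilon^2d$, it satisfies $\mathbb P(\tau\le T)\le2Te^{-c\varepsilon^2d}$.*

Combining the three statements gives the answer to our question.

**Corollary 1 (Optimal use of the seed).** *Let $\|z_0\|_0\ge\varepsilon^2d$, $\|z_0\|_2\le d$ and $\varepsilon^3d\ge C\log d$. The smallest worst-case value of $\log\mathbb E\tau$ among rules of radius $K$ is $\Theta(\varepsilon^3d)$, and an exact rule attains it. For dithering the value is $\Theta(\varepsilon^2d)$.*

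**Remark.** Optimality is over the whole class of losses. We do not claim that $d^{5/3}$ is the best sample size for isotropic least squares in particular, and we have not optimized the dependence on $\alpha$.

## 5 Conclusion

A shared dither is not the fastest way for a seed to repair differences between runs. Without changing the law of any rounded coordinate, the coupling strength that still allows polynomial healing can be raised from about $d^{-1/2}$ to about $d^{-1/3}$, and no bounded rule goes further. Our analysis is theoretical and concerns SGD with a constant step on a uniform grid. Floating-point grids and adaptive optimizers are left for future work.

# Appendix

Throughout, $D(\cdot\|\cdot)$ is relative entropy and $G$ is a standard Gaussian variable or vector. We use $\mathbb E\min(|G|,1)\ge1/2$ several times.

## A Notched Dithering and Proof of Theorem 1

Write $k=\|z\|_2^2$ and $k^+=\|z^+\|_2^2$. Let $\Phi(a)=\mathbb E\,Q_{SR}(a)^2$. This is the piecewise linear interpolation of $a^2$ at the integers. It is even and convex, and $\Phi(a)\le a^2+|a|$.

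**Lemma 1.** *We have $\|w\|_2\le(1-\alpha/2)\|z\|_2$. There is a set $I$ of at most $sk$ coordinates such that*
$$\sum_{i\notin I}w_i^2\le\alpha^2\varepsilon^2k,\qquad \sum_{i\in I}\Phi(w_i)\le\Big(1-\frac{13\alpha}{16}\Big)k.$$
*Moreover, $\sum_{i=1}^d\Phi(w_i)\le(1-\alpha/2)k+\alpha\varepsilon^2d$.*

*Proof.* Average the Hessian along the segment from $x$ to $x'$, obtaining $\bar S+\bar E$. Then $w=(1-\alpha)Pz+\alpha v$, where $P=(\mathrm{Id}-\alpha\bar S)/(1-\alpha)$ and $\|v\|_2\le\varepsilon\sqrt k$. The absolute row and column sums of $P$ are at most 1. Hence $\|P\|_2\le1$, which gives the first claim.

Let $I$ be the support of $Pz$. Then $|I|\le s\|z\|_0\le sk$, and $w_i=\alpha v_i$ outside $I$.

Convexity gives $\sum_i\Phi((Pz)_i)\le\sum_{i,j}|P_{ij}|z_j^2\le k$. By convexity again, every set $J$ satisfies
$$\sum_{i\in J}\Phi(w_i)\le(1-\alpha)k+\alpha\varepsilon^2k+\alpha\varepsilon\sqrt{|J|k}.$$
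For $J=I$, use $\varepsilon^2+\varepsilon\sqrt s\le3/16$. For $J=[d]$, use $\varepsilon\sqrt{dk}\le k/4+\varepsilon^2d$. ∎

The first claim shows that, for any maps of radius $K$,
$$\|z_t\|_2\le(1-\alpha/2)^t\|z_0\|_2+4K\sqrt d/\alpha. \tag{3}$$

**Lemma 2.** *Consider a step that uses line 2, with $z\ne0$. There is a law $\tilde{\mathbb P}$ for the randomness of this step such that*
$$\tilde{\mathbb E}k^+\le(1-\alpha/2)k,\qquad D(\tilde{\mathbb P}\|\mathbb P)\le C(\sqrt{\varepsilon k}+\varepsilon k).$$

*Proof.* On $[0,1)^d$, define the densities
$$p(v)=\prod_i\frac{h(v_i)^2}Z,\qquad p'(v)=\prod_i\frac{h(v_i+w_i)^2}Z.$$
Let $\beta=\int\sqrt{pp'}$ and $M=\int\max(p,p')$. Let $\mathcal A$ be the event that the coin shows heads and both runs accept the same candidate.

Consider the first candidate accepted by either run. It shows that on $\mathcal A$ the vector $V=\{y+U\}$ has sub-probability density $Z\min(p,p')/M$. Equation (1) holds on $\mathcal A$. Define $\tilde{\mathbb P}$ by the likelihood ratio
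$$L=\mathbf 1_{\mathcal A}\,\frac{M\sqrt{pp'}}{Z\beta\min(p,p')}(V).$$
Under $\tilde{\mathbb P}$, the event $\mathcal A$ is certain and $V$ has the product density $\sqrt{pp'}/\beta$.

*Cost.* We have $\tilde{\mathbb E}L\le M^2/(Z\beta^2)$. Also $M-1$ is the total variation distance between $p$ and $p'$, so $M-1\le\sqrt{1-\beta^2}\le\sqrt{2\log(1/\beta)}$. Jensen's inequality gives
$$D(\tilde{\mathbb P}\|\mathbb P)\le2\sqrt{2\log(1/\beta)}+2\log(1/\beta)+\log(1/Z).$$
Here $\log(1/Z)\le2\delta\le\varepsilon k$. Next, $\beta=\prod_i\beta_i$, where
$$1-\beta_i=\frac1{2Z}\int_0^1\big(h(u+w_i)-h(u)\big)^2du\le\frac1Z\min\Big\{\frac{w_i^2}\delta,\frac{2\delta}3\Big\}.$$
The two bounds follow from $\int(h')^2=2/\delta$ and $\int(1-h)^2=2\delta/3$. As $\delta\le1/16$, we get $\log(1/\beta_i)\le\min\{2w_i^2/\delta,\delta\}$. Using the second bound on $I$ and the first outside $I$ yields $\log(1/\beta)\le(s+2)\alpha\varepsilon k$.

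*Contraction.* Since $\int h(u)h(u+w_i)\,du\ge1-2\int(1-h)=1-2\delta$, the density of $V_i$ under $\tilde{\mathbb P}$ is at most $h/(1-2\delta)$. Therefore
$$(1-2\delta)\,\tilde{\mathbb E}(z_i^+)^2\le\min\{\Phi(w_i),\,w_i^2/(2\delta)\}.$$
The first bound uses $h\le1$. For the second, if $|w_i|\le1$, then $|z_i^+|\le1$, and $z_i^+\neq0$ only when $V_i$ lies in an interval of length $|w_i|$ with an integer endpoint. The integral of $h$ over that interval is at most $w_i^2/(2\delta)$. If $|w_i|>1$, use $\Phi(w_i)\le2w_i^2$.

Summing with Lemma 1 and $\varepsilon\le1/8$,
$$\tilde{\mathbb E}k^+\le\frac{1-13\alpha/16+\alpha\varepsilon/2}{1-2\alpha\varepsilon}\,k\le\frac{1-3\alpha/4}{1-\alpha/4}\,k\le(1-\alpha/2)k.\qquad∎$$

**Proof of Theorem 1.** By (3), after $C\log(2+\|z_0\|_2)$ steps we always have $k\le25d/\alpha^2$. By the choice of $T_0$, this implies $(1-\alpha/2)^{T_0}k\le1/2$. Consider any later period of $2T_0$ steps, conditioned on its past.

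In the dithering phase, (1) and Lemma 1 give $\mathbb Ek^+\le(1-\alpha/2)k+\alpha\varepsilon^2d$. The phase thus ends with $\mathbb Ek\le\frac12+2\varepsilon^2d$. With probability at least $1/2$, it ends with $k\le\bar k:=1+4\varepsilon^2d$. Condition on such an outcome.

In the second phase, apply Lemma 2 at each step until the damage vanishes. Under the resulting law, the final value of $k$ has mean at most $1/2$, so the runs heal with probability at least $1/2$. By the chain rule and Jensen's inequality, the total relative entropy is at most
$$\Gamma=C\sum_{j\ge0}\Big(\sqrt{\varepsilon\bar k(1-\alpha/2)^j}+\varepsilon\bar k(1-\alpha/2)^j\Big)\le C(1+\varepsilon^3d).$$
For any event $\mathcal G$, data processing gives $\Gamma\ge\tilde{\mathbb P}(\mathcal G)\log(1/\mathbb P(\mathcal G))-\log2$. The true probability of healing in this phase is therefore at least $e^{-2\Gamma}/4$.

Every period thus succeeds with conditional probability at least $e^{-2\Gamma}/8$, and the theorem follows. ∎

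## B Lower Bound and Proof of Theorem 2

### B.1 One coordinate

Let $0<\kappa\le1/2$ and $0<\eta\le\sqrt\kappa$. Let $\gamma$ be the $N(0,\eta^2)$ density. Let $\nu$ be its convolution with the uniform density on $[-\rho,\rho]$, where $\rho\ge\alpha$. Put
$$\mu=(1-\kappa)\gamma+\kappa\nu,\qquad c_0=\alpha^2/(10^4K^2).$$
In double integrals, $\gamma,\nu,\mu$ are evaluated at $y'-y$.

**Lemma 3.** *Let $(Y,Y')$ have density $q$ on $\mathbb R^2$, with marginals $\psi_1^2$ and $\psi_2^2$, where $\psi_1,\psi_2\ge0$. Set*
$$\mathcal D=D\big(q\,\|\,\psi_1(y)^2\mu\big)+D\big(q\,\|\,\psi_2(y')^2\mu\big).$$
*Let $A,A'$ be random integers within $K$ of $Y,Y'$, respectively. Suppose that $\mathbb P(A=a\mid Y,Y')=r_a(Y)$ and $\mathbb P(A'=a\mid Y,Y')=r'_a(Y')$. Then*
$$\mathbb P(A\ne A')+\mathcal D/\sqrt\kappa\ge c_0\eta.$$

*Proof.* Suppose not. Then $\mathcal D/\kappa\le c_0$, because $\eta\le\sqrt\kappa$. The inequality $\int(\sqrt q-\sqrt{\tilde q})^2\le D(q\|\tilde q)$ and the triangle inequality give
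$$\iint\mu\,(\psi_1(y)-\psi_2(y'))^2\le2\mathcal D. \tag{4}$$

*Step 1: the large displacements force a nearly flat envelope.* Let $g=\nu*\psi_2$, so that $\|g\|_2\le1$. By (4),
$$\|\psi_1-g\|_2^2+(1-\|g\|_2^2)=\iint\nu\,(\psi_1(y)-\psi_2(y'))^2\le2\mathcal D/\kappa. \tag{5}$$
The characteristic function of $\nu$ satisfies
$$|\hat\nu(\xi)|^2\le\frac{\sin^2(\rho\xi)}{(\rho\xi)^2}\le\frac1{1+\rho^2\xi^2/3}.$$
Hence $\xi^2|\hat\nu|^2\le3\alpha^{-2}(1-|\hat\nu|^2)$. By Plancherel's theorem and (5), the derivative of $g$ satisfies $\|\dot g\|_2\le\sqrt{6c_0}/\alpha$.

*Step 2: truncation at the envelope.* Define $F_j=\min(g,2\psi_j)^2$. By (5),
$$\int F_1\ge(1-\|\psi_1-g\|_2)^2\ge1/2.$$
Write $\Delta=|\psi_1(y)-\psi_2(y')|$. We claim that
$$|F_1(y)-F_2(y')|\le|g(y)^2-g(y')^2|+8\Delta\big(|g(y)-\psi_1(y)|+\Delta\big).$$
The first term pays for replacing $g(y')$ by $g(y)$ in $F_2(y')$. The remaining difference is at most $4g(y)\Delta$. It vanishes unless $\min(\psi_1(y),\psi_2(y'))<g(y)/2$, and in that case $g(y)\le2(|g(y)-\psi_1(y)|+\Delta)$. This proves the claim.

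Integrate it against $\gamma$. The first term contributes at most $\eta\|2g\dot g\|_1\le2\eta\|\dot g\|_2$. By (4), $\iint\gamma\Delta^2\le4\mathcal D$. Cauchy–Schwarz and (5) then give
$$\iint\gamma\,|F_1(y)-F_2(y')|\le2\eta\|\dot g\|_2+55\,\mathcal D/\sqrt\kappa. \tag{6}$$

*Step 3: the total boundary is small.* Let
$$\Lambda=\sum_a\iint\gamma\,\big|F_1(y)r_a(y)-F_2(y')r'_a(y')\big|.$$
Put $e(y,y')=\sum_a|r_a(y)-r'_a(y')|$. Then $e\le2$ and $\iint qe\le2\,\mathbb P(A\ne A')$. Also
$$\gamma F_1\le8\mu\psi_1^2\le16q+16(\sqrt q-\psi_1\sqrt\mu)^2,$$
so $\iint\gamma F_1e\le32\,\mathbb P(A\ne A')+32\mathcal D$. Adding (6),
$$\Lambda\le\big(2\sqrt{6c_0}/\alpha+87c_0\big)\eta<\frac\eta{8K}.$$

*Step 4: bounded cells have a large boundary.* Let $\chi$ clip its argument to $[-2K,2K]$. Test the $a$-th difference in $\Lambda$ against $\operatorname{sign}(y'-y)\chi(y'-a)$.

For fixed $y'$, this function has $\gamma$-average zero over $y$. For fixed $y$ with $|y-a|\le K$, its $\gamma$-average over $y'$ is at least $\mathbb E\min(\eta|G|,K)\ge\eta/2$. Summing over $a$ gives
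$$2K\Lambda\ge\frac\eta2\int F_1\ge\frac\eta4,$$
which contradicts Step 3. ∎

### B.2 Many coordinates

In this subsection and the next, $R,R'$ are measurable maps of radius $K$. The point $y$ is uniform on a cube $\mathcal B$ and independent of $w$. We set $y'=y+w$ and $N=\|R'(y')-R(y)\|_0$.

**Lemma 4.** *In dimension $n$, if $w\sim\mu^{\otimes n}$, then*
$$\mathbb E\big[e^{-\sqrt\kappa N}\mathbf 1\{y'\in\mathcal B\}\big]\le\exp(-c_0\eta\sqrt\kappa\,n/3).$$

*Proof.* Let $J$ contain each coordinate independently with probability $1-e^{-\sqrt\kappa}$. The left side is the probability of
$$\mathcal W=\{y'\in\mathcal B,\ R(y)_J=R'(y')_J\}.$$
We may assume that it is positive. Call it $e^{-\Gamma}$, and let $Q=\mathbb P(\cdot\mid\mathcal W)$. Since $\mathbb E_Qe^{\sqrt\kappa N}\le e^\Gamma$, Jensen's inequality gives
$$\sqrt\kappa\,\mathbb E_QN\le\Gamma. \tag{7}$$

Given $(J,y)$, the $Q$-law of $y'$ is $\mu^{\otimes n}(\cdot-y)$ conditioned on an event of some probability $\pi(J,y)$. We have $\mathbb E_Q[1/\pi]\le e^\Gamma$, and so
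$$\mathbb E_QD\big(Q_{y'\mid J,y}\,\|\,\mu^{\otimes n}(\cdot-y)\big)=\mathbb E_Q\log(1/\pi)\le\Gamma. \tag{8}$$
The density of $(y,y')$ on $\mathcal B^2$ is symmetric, so (8) also holds with $y$ and $y'$ exchanged.

Let $a$ be the common value of $R(y)_J$ and $R'(y')_J$, and put $\Omega_i=(J,a,y'_{<i},y_{>i})$. Let $\mathcal D_i$ be the quantity $\mathcal D$ of Lemma 3 for the $Q$-law of $(y_i,y_i')$ given $\Omega_i$.

Because $a$ can be computed from either input, $(\Omega_i,y_i)$ is a function of $(J,y,y'_{<i})$, and $(\Omega_i,y'_i)$ is a function of $(J,y',y_{>i})$. Apply the chain rule to (8) in increasing order of $i$, and to its mirror image in decreasing order. Convexity of relative entropy then gives
$$\sum_i\mathbb E_Q\mathcal D_i\le2\Gamma. \tag{9}$$

For fixed $(J,a)$, the event $\mathcal W$ is a condition on $y$ together with a condition on $y'$. Given $\Omega_i$, each factor $\mu(y'_j-y_j)$ with $j\ne i$ has one argument fixed. The remaining variables therefore have a density of the form
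$$\mu(y'_i-y_i)\,\varphi(y_{\le i})\,\varphi'(y'_{\ge i}).$$
So, given $(\Omega_i,y_i,y'_i)$, the law of $R(y)_i$ does not depend on $y'_i$, and the law of $R'(y')_i$ does not depend on $y_i$. Lemma 3 applies and yields
$$\sqrt\kappa\;Q\big(R(y)_i\ne R'(y')_i\mid\Omega_i\big)+\mathcal D_i\ge c_0\eta\sqrt\kappa.$$
Take expectations and sum over $i$. By (7) and (9), $3\Gamma\ge c_0\eta\sqrt\kappa\,n$. ∎

When the Gaussian part is large, a simpler bound suffices.

**Lemma 5.** *Let $w=\bar w+\eta G$ in $\mathbb R^d$, with $\bar w$ fixed and $\eta>0$ arbitrary. Put $\bar\eta=\min(\eta,1)$. Then*
$$\mathbb P\big(N<\bar\eta d/(48K),\ y'\in\mathcal B\big)\le3e^{-c\bar\eta^2d}.$$

*Proof.* Let $\sigma_i=\operatorname{sign}G_i$, $e=R(y)-y$ and $e'=R'(y')-y'$. Set $X_i=\sigma_iw_i$ if $|w_i|\le2K$, and $X_i=4K$ otherwise. The quantity $X_i+\sigma_i(e'_i-e_i)$ is at most $6K$, and it vanishes when the two roundings agree in coordinate $i$. Thus
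$$6KN\ge\sum_iX_i+\langle\sigma,e'\rangle-\langle\sigma,e\rangle.$$
The $X_i$ are independent and bounded. Pairing $G_i$ with $-G_i$ shows that $\mathbb EX_i\ge\mathbb E\min(\eta|G_i|,K)\ge\bar\eta/2$.

The vector $\sigma$ is independent of $y$. On $\{y'\in\mathcal B\}$, the law of $(y',w)$ is dominated by that of $(y,w)$. Hoeffding's inequality therefore applies to all three sums. Each deviates by more than $\bar\eta d/8$ with probability at most $e^{-c\bar\eta^2d}$, and otherwise $6KN\ge\bar\eta d/8$. ∎

### B.3 One optimizer step

For the unconditioned GOE, $\mathbb P(\|W\|_2>3)\le2e^{-d/4}\le1/2$ (Davidson and Szarek, 2001). Dropping the conditioning in (2) therefore costs at most a factor 2 in any one-step probability.

Without the conditioning, $Wz$ is Gaussian with covariance $(\|z\|_2^2\,\mathrm{Id}+zz^\top)/d$. Thus $w=z-\alpha Hz$ can be written as
$$w=\lambda z+\alpha\Theta z+\eta G,\qquad\eta=\frac{\alpha\varepsilon\|z\|_2}{3\sqrt d}, \tag{10}$$
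where the scalar $\lambda$, the matrix $\Theta$ and the vector $G$ are independent.

**Lemma 6.** *There is $c_1>0$ such that, if $0<k\le c_1\varepsilon^2d$, $\|z\|_0\ge k$ and $w$ is given by (10), then*
$$\mathbb P(N<2k,\ y'\in\mathcal B)\le Cd\,e^{-c\varepsilon k}.$$

*Proof.* *Case 1: $\|z\|_2^2\ge k/\varepsilon$.* Here $\bar\eta^2d\ge\alpha^2\varepsilon k/9$. Hence $\bar\eta d\ge\frac\alpha3\sqrt{\varepsilon kd}\ge96Kk$ for small $c_1$. Condition on $\lambda$ and $\Theta$, and apply Lemma 5.

*Case 2: $\|z\|_2^2<k/\varepsilon$.* Call a coordinate damaged if $z_i\ne0$, and clean otherwise. For small $c_1$, the number $\ell$ of damaged coordinates satisfies $k\le\ell\le d/2000$.

Reveal their partners in the matching one at a time. Each partner is damaged with conditional probability at most $2\ell/d$. The probability of finding at least $\ell/4$ fully damaged pairs is thus at most $2^\ell(2\ell/d)^{\ell/4}\le e^{-k}$. Discard this event and condition only on the set of fully damaged pairs.

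At least $k/2$ damaged coordinates now have clean partners. Let $k_v$ count those with value $v$, and let $m=\max_vk_v$. By Cauchy–Schwarz and $\sum_{v\ne0}v^{-2}<4$,
$$k/2\le\sqrt m\sum_{v\ne0}\sqrt{k_v}\le2\sqrt m\,\|z\|_2. \tag{11}$$

Fix a value $v$ that attains the maximum. Reveal the partners of all damaged coordinates except these $m$. Reveal also $(y_i,w_i)$ for every damaged coordinate and every revealed partner. There remain $n\ge d/2$ clean coordinates, on which $R$ and $R'$ restrict to maps of radius $K$.

The $m$ hidden partners form a uniform subset of these coordinates. Their entries of $\Theta$ have not been exposed, because in a damaged row such an entry multiplies zero. Given the subset, the remaining $w_i$ are independent. They have density $\nu$, with $\rho=\alpha|v|$, on the subset, and density $\gamma$ elsewhere.

Put $\kappa=m/n\le1/2$. A binomial variable with parameters $(n,\kappa)$ equals its mode $m$ with probability at least $1/(n+1)$. At the cost of a factor $n+1$, we may therefore replace the law of the remaining $w_i$ by $\mu^{\otimes n}$.

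By (10), (11) and the case assumption,
$$\eta^2\le\frac{\varepsilon k}{36d}\le\frac{k^2}{16d\|z\|_2^2}\le\kappa,\qquad \eta\sqrt\kappa\,n\ge\frac{\alpha\varepsilon k}{17},\qquad \eta n\ge\frac{\alpha\varepsilon\sqrt{kd}}6.$$
The first bound permits Lemma 4. The third gives $2k\le c_0\eta n/6$ for small $c_1$. Markov's inequality then bounds the conditional probability by
$$(n+1)\exp\big(2k\sqrt\kappa-c_0\eta\sqrt\kappa\,n/3\big)\le(n+1)e^{-c_0\alpha\varepsilon k/102}.\qquad∎$$

### B.4 Proof of Theorem 2

Condition on the seed and on the past before step $t$. The two runs then use fixed maps $R,R'$ of radius $K$. By Lemma 1 and (3), always $\|w\|_\infty\le M:=\|z_0\|_2+4K\sqrt d/\alpha$.

Take an integer $L\ge4dM$, and put $\mathcal B_0=[0,L)^d$ and $\mathcal B=[-M,L+M]^d$. The volume of $\mathcal B$ is at most twice that of $\mathcal B_0$.

For general maps, choose $b_t$ so that $y=x_t-\alpha(H_tx_t-b_t)$ is a fresh uniform point of $\mathcal B_0$. For periodic maps, take $\alpha b_t$ uniform on $[0,1)^d$. Then $y$ modulo $\mathbb Z^d$ is uniform and independent of $H_t$, so $z^+$ has the same law as under the first choice.

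If $y\in\mathcal B_0$, then $y'\in\mathcal B$. We lose a factor 2 by making $y$ uniform on $\mathcal B$, and another by dropping the conditioning on $W$. For $k\le c_1\varepsilon^2d$, Lemma 6 gives
$$\mathbb P\big(\|z_{t+1}\|_0<2k\mid\text{past}\big)\le Cd\,e^{-c\varepsilon k}\quad\text{on }\{\|z_t\|_0\ge k\}.$$

We may assume $z_0\ne0$. Apply this bound with $k_t=\min\{2^t\|z_0\|_0,\ c_1\varepsilon^2d\}$. If no step fails, then $\|z_t\|_0\ge k_t>0$ for all $t\le T$. At most $d$ of the $k_t$ are smaller than $c_1\varepsilon^2d$, so a union bound proves the theorem. ∎

## C Proof of Proposition 1

*Upper bound.* Repeat the proof of Theorem 1 with the following change of measure in place of Lemma 2. Condition on $z_i^+=0$ for every $i\notin I$ with $|w_i|\le1/2$. The relative entropy of this step is at most $2\sum_{i\notin I}|w_i|\le2\alpha\varepsilon\sqrt{dk}$.

The other coordinates outside $I$ satisfy $\Phi(w_i)\le3w_i^2$. Lemma 1 therefore gives
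$$\tilde{\mathbb E}k^+\le\big(1-13\alpha/16+3\alpha^2\varepsilon^2\big)k\le(1-\alpha/2)k.$$
The total relative entropy is at most $C\varepsilon\sqrt{d\bar k}\le C(1+\varepsilon^2d)$, and the rest of the proof is unchanged.

*Lower bound.* Use (10), and condition on $\lambda$ and $\Theta$. By (1), the events $z_i^+\ne0$ are independent. Each has probability
$$\mathbb E\min(1,|w_i|)\ge\mathbb E\min(1,\eta|G_i|)\ge\bar\eta/2.$$
Let $k_*=\alpha^2\varepsilon^2d/144$. If $\|z\|_0\ge k_*$, then $\bar\eta d/2\ge2k_*$, and Chernoff's bound gives $\mathbb P(\|z^+\|_0<k_*)\le e^{-k_*/4}$. Restoring the conditioning on $W$ costs a factor 2, and a union bound over $T$ steps completes the proof. ∎
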